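# Optimal Tracking of the Best Expert by Percolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the optimal algorithms for tracking the best expert when the learner pays the weighted average of bounded expert losses and the guarantee may not depend on the length of the sequence. One adversary is optimal whatever restrictions or costs are placed on the shifts: it assigns unit losses at the rings of independent Poisson clocks. For binary losses the minimax loss is therefore an expected percolation time, less one. With $k+1$ experts in a known order and loss budget $L$, this time is distributed as the largest eigenvalue of a complex Wishart matrix with dimensions $k+1$ and $L+1$.

Two sharp results follow. With $n$ experts and unrestricted shifts, the price of a shift is $\ln n+\ln\ln\ln n+O(1)$. Thus an unknown boundary costs $\ln\ln\ln n$, where Variable-share pays $\ln(L/k)$. After preprocessing, this is attained in $O(n)$ expected time per trial. With a prior $\pi$ on the order of the experts, the bound $aL+bk+c\ln(1/\pi)$ is attainable for all priors if and only if $\coth\frac a{2c}+\coth\frac b{2c}\le 2c$. This characterization extends to the mix loss that underlies the bounds for mixable loss functions.

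**Keywords:** on-line learning, shifting experts, minimax algorithms, random playout, last-passage percolation

## 1. Introduction

A learner consults $n$ experts over a series of trials. In trial $t$ it chooses a probability vector $p_t$, sees the experts' losses $x_t\in[0,1]^n$, and pays the *dot loss* $p_t\cdot x_t$. This is the expected loss of following a random expert. It is also the absolute loss of the weighted mean prediction when outcomes are binary. The learner is compared with a *partition*, which cuts the trials into $k+1$ segments and follows one expert in each. We write $L$ for the loss of the partition.

The case $k=0$ is well understood. Exponential weights (Littlestone & Warmuth, 1994; Freund & Schapire, 1997) have total loss at most
$$\frac{\eta L+\ln n}{1-e^{-\eta}}, \tag{1}$$
and the two coefficients cannot both be improved (Vovk, 1998). For binary losses, Abernethy, Warmuth and Yellin (2008) found the exact minimax loss, which is a coupon collector's time.

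Herbster and Warmuth (1998) gave a length-independent bound for $k>0$. Their Variable-share Algorithm adds about $\ln n+\ln(L/k)$ per shift to the numerator of (1). The first term names the next expert and the second locates the boundary. Their Proximity-variable-share Algorithm replaces $\ln n$ by a code length under a prior. Vovk (1999) sharpened the analysis. Algorithms for unfair task systems (Bartal, Blum, Burch & Tomkins, 1997; Blum & Burch, 2000) avoid the term $\ln(L/k)$, but put a larger constant in front of $\ln n$. For the unbounded mix loss, Fixed-share has optimal interval regret (Adamskiy, Koolen, Chernov & Vovk, 2016). To our knowledge, the optimal length-independent algorithm for $n$ experts and the true cost of a boundary have remained unknown.

We determine both. We first give the exact minimax loss for any finite family of permitted expert orders and loss budgets (Theorem 1). We then give the exact optimal competitive ratio for any shift costs (Theorem 2). Each is a parameter of a percolation model, and the remaining results come from analyzing these models.

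For unrestricted shifts, the least $\Lambda$ for which the bound
$$\frac{\eta L+(k+1)\Lambda}{1-e^{-\eta}}$$
can be guaranteed is
$$\Lambda=\ln n+\ln\ln\ln n+O(1),$$
uniformly in $0<\eta\le1$ (Theorems 3 and 6). A learner that is told the boundaries achieves $\Lambda=\ln n$ by restarting. So the cost of hiding a boundary does not grow with the segment length, but it is unbounded in $n$. For general priors we find all attainable coefficients (Theorems 4 and 5). This is a tracking counterpart of the optimality of (1).

Our starting point is the random playout of Abernethy et al. (2008). Abernethy and Warmuth (2010) extended it to general budgets for an adversary that charges one expert per trial. We show that in every tracking problem, where the order of the losses matters, the adversary gains nothing by charging several. From probability we use a formula of Johansson (2000) and an identity of Rains (2000). Our lower bound on $\Lambda$ is modeled on the exponential model of Brunet, Derrida, Mueller and Munier (2007), in which a population of size $N$ advances at speed about $\ln\ln N$. Here the population consists of about $\sqrt{\ln n}$ candidate positions for a boundary.

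Section 2 fixes notation, Section 3 states the algorithms, and Section 4 gives three common lemmas. Sections 5 and 6 solve the two games. Sections 7 and 8 treat unrestricted shifts and priors, and Section 9 proves the matching lower bounds.

## 2. Preliminaries

A sequence $S$ is a finite list of loss vectors, and juxtaposition denotes concatenation. The $i$th unit vector is $u_i$. An algorithm $A$ maps past loss vectors to weights, and $L(S,A)=\sum_t p_t\cdot x_t$. A randomized algorithm is identified with its expected weights.

An *itinerary* with $k$ shifts is a list $\mathbf e=(e_0,\dots,e_k)$ of experts. Let $L(S,\mathbf e)$ be the least loss of a partition of $S$ that uses these experts in this order. Let $L_k(S)$ be the minimum over all itineraries with at most $k$ shifts.

We allow empty segments, which only strengthens the upper bounds. The lower bounds also hold with nonempty segments, since an adversary can pad its sequence with zero vectors. For a fixed itinerary, the numbers $l_j(S)=L(S,(e_0,\dots,e_j))$ are nonincreasing in $j$ and satisfy
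$$l_j(Sx)=\min_{i\le j}\,\bigl(l_i(S)+x_{e_i}\bigr). \tag{2}$$

For $\eta>0$ the *mix loss* is
$$L^\eta(S,A)=-\frac1\eta\sum_t\ln\sum_i p_{t,i}e^{-\eta x_{t,i}},$$
and $L^0$ denotes the dot loss. A loss function is *$(c_0,\eta)$-realizable* if any weights $p$ can be turned into a prediction of loss at most $-c_0\ln\sum_i p_ie^{-\eta x_i}$, where $x_i$ is the loss of expert $i$. The total loss of these predictions is at most $c_0\eta L^\eta(S,A)$. We put
$$\rho=1-e^{-\eta},\qquad \kappa(\eta)=\rho/\eta,\qquad \kappa(0)=1.$$

Give each expert an independent Poisson clock of rate one. The *playout* $R_h$ lists, in order, one vector $u_i$ for each ring of clock $i$ during $[0,h]$. Its length is Poisson with mean $nh$, and its entries are independent and uniform. Hence every algorithm satisfies
$$\mathbb E\,L(R_h,A)=h. \tag{3}$$

Finally, put independent rate-one exponential weights on the sites of an $m\times l$ grid. The *last-passage time* $G(m,l)$ is the largest total weight of a path from $(1,1)$ to $(m,l)$ that increases one coordinate by one in each step.

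## 3. The Algorithms

There is one algorithm for each of three ways to express knowledge about the shifts.

A *budget* is a finite nonempty set of pairs $(\mathbf e,L)$ with $L$ a nonnegative integer. A binary sequence $S$ is *admissible* if $L(S,\mathbf e)\le L$ for some pair. Let
$$\tau(S)=\inf\{h: SR_h\text{ is not admissible}\},\qquad U(S)=\mathbb E\,\tau(S).$$
After the sequence $S$, the BUDGET-PLAYOUT Algorithm uses the weights
$$p_i=U(S)-U(Su_i).$$

*Shift costs* for $n\ge2$ experts are numbers $d(i,j)\in(0,\Delta]$ for $i\ne j$, with $d(i,i)=0$. The cost of a partition is its loss plus the costs of its shifts. Let $M(S)$ be the least cost of a partition of $S$. Since segments may be empty, we may assume that $d$ obeys the triangle inequality. Define the compact set
$$\mathcal Z=\{Z\in\mathbb R^n:\ \min_iZ_i=0,\ \ Z_i\le d(i,j)+Z_j\text{ for all }i,j\}.$$
For a vector $y$, let $\operatorname{gap}(y)$ be the difference between its two smallest entries, capped at one. The algorithm in Figure 1 is a variant of following the perturbed leader (Kalai & Vempala, 2005), with a rejection step.

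> **Parameters:** Costs $d$ and a distribution $\nu$ on $\mathcal Z$.
>
> **Initialization:** $D_1=\dots=D_n=0$.
>
> **Prediction:** Draw $Z\sim\nu$. With probability $\operatorname{gap}(D+Z)$, follow the expert minimizing $D_i+Z_i$. Otherwise draw again.
>
> **Loss Update:** $D_i\leftarrow D_i+x_i$ for all $i$.
>
> **Shift Update:** $D_j\leftarrow\min_i\,(D_i+d(i,j))$ for all $j$.

*Figure 1.* The TABLE-PLAYOUT Algorithm.

A *prior* $\pi$ is a distribution on infinite itineraries, and $\pi(\mathbf e)$ is the probability of the prefix $\mathbf e$. The proximity graphs of Herbster and Warmuth are Markov priors. For $\beta,\gamma\in(0,1)$ put
$$\theta=\theta(\beta,\gamma)=\frac{(1-\beta)(1-\gamma)}{1-\beta\gamma}.$$
Define a random field on $\{0,\dots,N\}^2$ by $Y(N,N)=(\beta\gamma)^N$ and, at all other sites,
$$Y(j,l)=e^{\theta\xi(j,l)}\max\{Y(j+1,l),\,Y(j,l+1)\}, \tag{4}$$
with $Y=0$ outside the square. The $\xi(j,l)$ are independent exponential variables. Their rate is $\theta/(1-\gamma)$ if $l=N$, is $\theta/(1-\beta)$ if $j=N$, and is one otherwise. All these rates are at most one.

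> **Parameters:** $\pi,\beta,\gamma,\eta$, and a bound $N$ on the numbers of trials and shifts.
>
> **Randomization:** Independently draw $\mathbf e\sim\pi$ and the field $Y$. Replace each past loss $x$ by an independent bit of mean $x'=(1-e^{-\eta x})/\rho$, where $x'=x$ if $\eta=0$. Call the resulting sequence $\tilde S$.
>
> **Weights:** Let $F=\max_{j\le N}Y(j,l_j(\tilde S))$, attained at $j=J$. Use $p_i=\mathbb E[F\,\mathbf 1\{e_J=i\}]\,/\,\mathbb EF$.

*Figure 2.* The PRIOR-PLAYOUT Algorithm.

## 4. Proof Techniques

A partition uses only one expert in any given trial. To exploit this, call a real function $f$ on sequences a *min-function* if it has two properties. First, inserting a zero vector does not change it. Second, for all $S,S'$ we can write $f(SxS')=\min_i f_i(x_i)$ with each $f_i$ nondecreasing and possibly infinite. The functions $L(\cdot,\mathbf e)$ and $M$ are examples. Nondecreasing functions of a min-function, and finite minima of min-functions, are again min-functions.

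**LEMMA 1** *Let $f$ be a min-function and $\delta_i=f(Su_iS')-f(SS')$. All $\delta_i$ are nonnegative and at most one is positive. For binary $x$,*
$$f(SxS')-f(SS')\ge\sum_ix_i\delta_i .$$

**Proof:** Nonnegativity follows from monotonicity. If $\delta_i>0$, then $i$ is the unique minimizer of $f_j(0)$ over $j$, so there is at most one such $i$. If also $x_i=1$, then $x\ge u_i$ and monotonicity gives the inequality. In all other cases the right side is zero. ∎

**LEMMA 2** *If $|f|$ grows at most linearly with the length of its argument, then*
$$\frac d{dh}\mathbb Ef(SR_h)=\sum_i\mathbb E\,[f(Su_iR_h)-f(SR_h)].$$

**Proof:** Differentiate the series $\sum_m e^{-nh}\frac{h^m}{m!}\sum_{i_1,\dots,i_m}f(Su_{i_1}\cdots u_{i_m})$ term by term. ∎

The next lemma follows the splitting idea of van den Berg and Kesten (1985).

**LEMMA 3** *Divide the experts into groups. Let $R'_h$ be the playout in which each group has one rate-one clock, whose rings give loss one to all its members. Then $\mathbb Ef(R'_h)\ge\mathbb Ef(R_h)$ for every bounded min-function $f$.*

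**Proof:** Take $S=R'_r$ and $S'=R_{h-r}$ independent. Differentiating the two Poisson series shows that the derivative of $\mathbb Ef(SS')$ in $r$ is
$$\sum_{\text{groups }I}\mathbb E[f(S\mathbf 1_IS')-f(SS')]-\sum_i\mathbb E[f(Su_iS')-f(SS')].$$
This is nonnegative by Lemma 1. Compare $r=0$ with $r=h$. ∎

## 5. Budget-playout Analysis

**THEOREM 1** *For every budget,*
$$\min_A\ \max_{S\text{ admissible}}L(S,A)=\mathbb E\,\tau(\emptyset)-1,$$
*and BUDGET-PLAYOUT attains the minimum.*

**Proof:** A stretch of trials containing all $n$ unit vectors costs any partition a shift or a unit of loss. So $U$ is finite.

The indicator $f$ of inadmissibility is a min-function, and $U(S)=\int_0^\infty\mathbb E[1-f(SR_h)]\,dh$. Hence
$$p_i=\int_0^\infty\mathbb E[f(Su_iR_h)-f(SR_h)]\,dh\ \ge\ 0 .$$
For admissible $S$, Lemma 2 gives $\sum_ip_i=1-f(S)=1$. Lemma 1 gives $U(S)-U(Sx)\ge p\cdot x$. Prefixes of admissible sequences are admissible, so summing over trials yields $L(S,A)\le U(\emptyset)-U(S)$. A partition witnessing admissibility can be extended until the clock of its last expert rings. Thus $U(S)\ge1$, and the upper bound follows.

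For the lower bound, draw uniform unit vectors until the sequence becomes inadmissible. Say this takes $m$ draws. Every algorithm has expected loss $\mathbb Em/n=\mathbb E\tau(\emptyset)$ on these draws. Deleting the last one leaves an admissible sequence and lowers the loss by at most one. ∎

The algorithm can be approximated efficiently when the budget consists of all walks of at most $k$ steps in a given graph, each with loss allowance $L$. Put $H=(k+L+1)\ln(n(k+L+1)/\epsilon)$, so that $\mathbb P(\tau(S)>H)\le\epsilon$. Draw $h$ uniformly from $[0,H]$ and draw $R_h$. Follow expert $i$ if $SR_h$ is admissible and $Su_iR_h$ is not. If there is no such $i$, draw again.

Each test is a dynamic program, and Lemma 2 bounds the expected number of draws by $H/(1-\epsilon)$. Repeating the proof with $\mathbb E\min(\tau,H)$ in place of $U$ bounds the loss by $(\mathbb E\tau(\emptyset)-1+\epsilon)/(1-\epsilon)$.

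**COROLLARY 1** *Let the budget be one itinerary of $k+1$ distinct experts with loss allowance $L$. The minimax loss is*
$$\mathbb E\,\lambda_{\max}(BB^*)-1,$$
*where $B$ is a $(k+1)\times(L+1)$ matrix of independent standard complex Gaussians.*

**Proof:** Put $l_{-1}=\infty$. By (2), a ring of clock $e_j$ raises $l_j$ by one if $l_j<l_{j-1}$, and changes nothing else. Call the cell $(j,l)$ filled when $l_j>l$. Each cell is then filled at rate one once $(j-1,l)$ and $(j,l-1)$, where they exist, are filled. This is the corner growth process, so the filling time $\tau(\emptyset)$ of $(k,L)$ is distributed as $G(k+1,L+1)$. By Johansson (2000, Proposition 1.4 and Remark 1.5), $G(k+1,L+1)$ is distributed as $\lambda_{\max}(BB^*)$. ∎

The value is symmetric in shifts and losses. As $k$ and $L$ grow in proportion, it is asymptotic to $L+2\sqrt{kL}+k$ (Johansson, 2000, Theorem 1.6).

## 6. Table-playout Analysis

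We now allow losses in $[0,1]$ and assume no knowledge of $k$ or $L$. Splitting and joining partitions gives
$$M(S)+M(S')\le M(SS')\le M(S)+M(S')+\Delta. \tag{5}$$
By Fekete's lemma the *speed* $v=\lim_{h\to\infty}\mathbb EM(R_h)/h$ exists, and
$$vh-\Delta\le\mathbb EM(R_h)\le vh. \tag{6}$$
It is positive because $\mathbb EM(R_1)>0$.

After $S$, the entry $D_i=D_i(S)$ is the least cost of a partition whose itinerary ends in $i$. Put $g_\nu(D)=\mathbb E_{Z\sim\nu}\operatorname{gap}(D+Z)$.

**LEMMA 4** *If $g_\nu(D(S))\ge v'>0$ for all $S$, then TABLE-PLAYOUT satisfies $L(S,A)\le(M(S)+\Delta)/v'$.*

**Proof:** Let $\Phi(S)=\mathbb E\min_i(D_i(S)+Z_i)$. Then $\Phi(\emptyset)=0$ and $\Phi(S)\le M(S)+\Delta$. The Shift Update leaves $\Phi$ unchanged, because $\min_j(d(i,j)+Z_j)=Z_i$. If $i$ minimizes $D_i+Z_i$, the Loss Update raises the minimum by at least $x_i\operatorname{gap}(D+Z)$. Taking expectations gives
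$$\Phi(Sx)-\Phi(S)\ge g_\nu(D)\,p\cdot x.$$
Sum over the trials. ∎

**THEOREM 2** *For all shift costs, the optimal competitive ratio is $1/v$. More precisely:*

*(a) For some $\nu$, TABLE-PLAYOUT satisfies $L(S,A)\le(M(S)+\Delta)/v$ for all $S$.*

*(b) If any algorithm satisfies $L(S,A)\le aM(S)+O(1)$ for all $S$, then $a\ge1/v$.*

*(c) For $0<\epsilon<v$, part (a) holds with $v-\epsilon$ in place of $v$ when $\nu$ is uniform on a suitable table of $O(\epsilon^{-2}(n\ln(2+\Delta/\epsilon)+\ln(1/\delta)))$ vectors. Such a table can be found with probability $1-\delta$ in expected time polynomial in $n,\Delta,1/\epsilon$ and $\ln(1/\delta)$.*

**Proof:** Let $Z_i(S')$ be the least cost of a partition of $S'$ whose itinerary starts in $i$. Then
$$M(SxS')=\min_i\,(D_i(S)+x_i+Z_i(S')).$$
It follows that $\sum_i[M(Su_iS')-M(SS')]=\operatorname{gap}(D(S)+Z(S'))$.

Let $\nu_H$ be the law of $Z(R_h)$, shifted to have minimum zero, with $h$ uniform on $[0,H]$. It is supported on $\mathcal Z$. By Lemma 2, (5) and (6),
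$$g_{\nu_H}(D(S))=\frac{\mathbb EM(SR_H)-M(S)}H\ \ge\ v-\frac\Delta H .$$
Since $\mathcal Z$ is compact and gap is continuous, a weak limit point of $\nu_H$ as $H\to\infty$ proves (a) through Lemma 4. Part (b) follows from (3) and (6).

For (c), sample the table from $\nu_H$ with $H=2\Delta/\epsilon$. Each sample takes one dynamic program. The function gap ignores a common shift of all entries and is 2-Lipschitz in the maximum norm. So it suffices that the table estimate $g_{\nu_H}$ within $\epsilon/4$ on a grid of mesh $\epsilon/16$ in $[0,\Delta]^n$. Hoeffding's inequality and a union bound give the stated size. ∎

For example, take two experts and an integer shift cost $\lambda$. Under the playout, $D_1-D_2$ is a symmetric walk on $\{-\lambda,\dots,\lambda\}$. The entry $D_1$ grows at rate one except at the upper endpoint. The optimal ratio is therefore $1+1/(2\lambda)$.

## 7. Analysis of Unrestricted Shifts

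In this section and Section 9.2, $0<\eta\le1$ and $n$ exceeds an absolute constant. The letter $C$ denotes absolute positive constants that may change between occurrences. Put
$$\Lambda_n=\ln n+\ln\ln\ln n.$$

Let $P_i(h)$ count the rings of clock $i$ up to time $h$. The *gain* of expert $i$ is
$$X_i(t)=\rho t/\eta^2-\eta P_i(t/\eta^2).$$
We write $X$ for a generic copy. Then $\mathbb Ee^{qX(t)}=e^{t\psi(q)}$, where $\psi(q)=(q\rho-1+e^{-q\eta})/\eta^2$. From $\psi(0)=\psi(1)=0$ and $\psi''(q)=e^{-q\eta}$ we get
$$\psi(q)\le-\tfrac16q(1-q)\ \text{ on }[0,1],\qquad \psi(\pm2)\le C,\qquad \mu:=\psi'(1)\in[\tfrac16,\tfrac12]. \tag{7}$$
The largest gain that a partition of $[0,t]$ with $k+1$ segments can collect is
$$\Gamma_k(t)=\max_{\mathbf e,\ 0=s_0\le\dots\le s_{k+1}=t}\ \sum_{j=0}^k\bigl(X_{e_j}(s_{j+1})-X_{e_j}(s_j)\bigr)=\frac{\rho t}{\eta^2}-\eta L_k(R_{t/\eta^2}). \tag{8}$$

We bound it by a fractional moment. Put $\delta=1/\ln\ln n$ and $q=1-\delta\ge\frac12$. For integers $m\ge0$ let
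$$B_{m,i}=\sup\{e^{X_i(t)-X_i(s)}:\ s\in[0,1],\ t\in[m,m+1]\}.$$

**LEMMA 5** $\ \sigma:=\sum_{m\ge0}\mathbb E\max_{i\le n}B_{m,i}^q\le Cn^q/\delta$.

**Proof:** Let $\omega=\sup_{[0,1]}X-\inf_{[0,1]}X$. The process $e^X$ is a martingale and $e^{-X}$ is a submartingale. The Cauchy–Schwarz and Doob inequalities, with (7), give $\mathbb Ee^\omega\le C$.

We drop the index $i$. We have $B_0\le e^\omega$. For $m\ge1$, $B_m$ is stochastically dominated by $e^{\omega+\omega'+X(m-1)}$, where the three terms are taken independent and $\omega'$ is a copy of $\omega$. By (7),
$$\mathbb EB_m^q\le Ce^{-m\delta/12}. \tag{9}$$

Let $Q(y)=\sum_{m\ge0}\mathbb P(X(m)>y)$. For $y\le0$, Markov's inequality gives
$$Q(y)\le e^{-y/2}\sum_me^{m\psi(1/2)}\le Ce^{-y}.$$
For $y>0$, let $m^*$ be the first integer with $X(m^*)>y$. The Markov property and optional stopping give
$$Q(y)=\mathbb E[Q(y-X(m^*));\,m^*<\infty]\le Ce^{-y}\,\mathbb E[e^{X(m^*)};\,m^*<\infty]\le Ce^{-y}.$$
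Hence, for all $r>0$,
$$\sum_m\mathbb P(B_m>r)\le\frac Cr+\mathbb EQ(\ln r-\omega-\omega')\le\frac Cr. \tag{10}$$

Let $N=\lceil\ln^2n\rceil$. By (9), the terms of $\sigma$ with $m\ge N$ total at most $Cne^{-N\delta/12}/\delta\le1$. By (10), the others total at most
$$\int_0^\infty qr^{q-1}\min\{N,\,Cn/r\}\,dr=N^\delta(Cn)^q/\delta .$$
Finally, $N^\delta\le C$. ∎

**LEMMA 6** *For all $k$ and $t$, $\ \mathbb Ee^{q\Gamma_k(t)}\le\sigma^{k+1}$.*

**Proof:** Make $k+1$ copies of each expert, and require segment $j$ to use a copy numbered $j$. If $\tilde L$ is the least loss under this rule, then $-e^{-q\eta\tilde L}$ is a bounded min-function. When the copies of each expert share a clock, $\tilde L=L_k$. By Lemma 3 and (8), giving the copies independent clocks can only increase the expectation in question.

Now classify the boundaries by the numbers $m_j=\lfloor s_{j+1}\rfloor-\lfloor s_j\rfloor$. Within one class, the exponential of $q$ times the gain is at most a product of $k+1$ independent factors. The $j$th factor is distributed as $\max_iB_{m_j,i}^q$. Summing expectations over $m_0,\dots,m_k$ gives $\sigma^{k+1}$. ∎

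**THEOREM 3** *There is an algorithm such that, for all $S$ and all $k$,*
$$L(S,A)\le\frac{\eta L_k(S)+(k+1)(\Lambda_n+C)}{1-e^{-\eta}} .$$
*It updates one number per expert and selects an expert in $O(n)$ expected time per trial. It reads a fixed table, which can be built with high probability in time polynomial in $n$ and $1/\eta$.*

**Proof:** By Lemma 5 we can fix $\Lambda=\Lambda_n+C$, independent of $\eta$, with $e^{q\Lambda}\ge2\sigma$. Give every shift the cost $\Lambda/\eta$. By (8),
$$\rho h-\eta M(R_h)=\max_k\,\bigl(\Gamma_k(\eta^2h)-k\Lambda\bigr).$$
By Lemma 6, the exponential of $q$ times this quantity has mean at most $\sum_k\sigma^{k+1}(2\sigma)^{-k}=2\sigma$. Jensen's inequality gives $\rho h-\eta\mathbb EM(R_h)\le\Lambda$. Hence $v\ge\kappa(\eta)$, and Theorem 2(a) gives the bound.

To obtain a finite table, apply this argument to $\eta'=\eta(1-1/\Lambda)$. The shift cost is $\Lambda/\eta'\le(\Lambda+2)/\eta$. Since $\kappa'\le-\frac14$ on $[0,1]$, the speed is at least $\kappa(\eta)+\eta/(4\Lambda)$. Use Theorem 2(c) with $\epsilon=\eta/(4\Lambda)$.

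Each draw is accepted with probability at least $\kappa(\eta)>\frac12$. Because all shift costs are equal, the Shift Update takes $O(n)$ time. ∎

## 8. Prior-playout Analysis

We need one published identity.

**LEMMA 7** (Rains, 2000; Emrah, Janjigian & Seppäläinen, 2020, Proposition 2.1) *Let $w,z\in(0,1)$. Give the origin of $\mathbb Z_{\ge0}^2$ weight zero. Give the other sites independent exponential weights, of rate $w$ on the first axis, $1-z$ on the second axis, and one elsewhere. The last-passage time $\hat G(m,l)$ from the origin to $(m,l)$ satisfies*
$$\mathbb Ee^{(w-z)\hat G(m,l)}=\Bigl(\frac wz\Bigr)^m\Bigl(\frac{1-z}{1-w}\Bigr)^l .$$

Take $w=\theta/(1-\gamma)$ and $z=\gamma w$. Then $w-z=\theta$ and $1-z=\theta/(1-\beta)$, and the identity becomes
$$\mathbb Ee^{\theta\hat G(m,l)}=\gamma^{-m}\beta^{-l}. \tag{11}$$
The field (4) is $Y(j,l)=(\beta\gamma)^Ne^{\theta\hat G(N-j,N-l)}$. Therefore
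$$\mathbb EY(j,l)=\gamma^j\beta^l. \tag{12}$$

**LEMMA 8** *Fix an infinite itinerary, a binary sequence $S$ of length less than $N$, and a binary vector $x$. Define $F$ and $J$ from $S$ as in Figure 2, and define $F'$ likewise from $Sx$. Taking expectations over the field,*
$$\mathbb E[F-F']\ge\theta\,\mathbb E[F\,x_{e_J}].$$

**Proof:** Write $l_j=l_j(S)$. Call $j$ a *corner* if $j=0$ or $l_j<l_{j-1}$. Almost surely $Y$ is strictly decreasing in each coordinate, so any maximizer $J$ is a corner.

Fix a corner $j$ and let $\xi=\xi(j,l_j)$. This variable affects $Y$ only at sites that are coordinatewise at most $(j,l_j)$. No other site $(i,l_i)$ is among them. Hence
$$F=\varphi_j(\xi),\qquad \varphi_j(y)=\max\{e^{\theta y}P,\ Q\},$$
where
$$P=\max\{Y(j+1,l_j),\,Y(j,l_j+1)\},\qquad Q=\max_{i\ne j}Y(i,l_i)$$
do not depend on $\xi$. In particular, $J$ is almost surely unique, and $F=\varphi_j(0)$ unless $J=j$.

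If $x_{e_j}=1$, then (2) gives $l_j(Sx)=l_j+1$. No $l_i$ decreases, so $F'\le\varphi_j(0)$. In every case $F'\le F$. Thus
$$F-F'\ge\sum_{\text{corners }j}x_{e_j}\,\bigl(F-\varphi_j(0)\bigr).$$
Let $r\le1$ be the rate of $\xi$. Integration by parts gives
$$\mathbb E[\varphi_j(\xi)-\varphi_j(0)]=\frac1r\,\mathbb E\varphi_j'(\xi)\ge\theta\,\mathbb E[F\,\mathbf 1\{J=j\}].$$
Sum over the corners. ∎

**THEOREM 4** *Let $\eta\ge0$ and $a,b,c>0$ satisfy $c\eta\le1$ and*
$$\coth\frac a{2c}+\coth\frac b{2c}\le\frac{2c}{\kappa(\eta)} . \tag{13}$$
*For every prior $\pi$ there is an algorithm such that, for all $S$, all $k$, and all itineraries $\mathbf e$ with $k$ shifts,*
$$L^\eta(S,A)\le aL(S,\mathbf e)+bk+c\ln\frac1{\pi(\mathbf e)} . \tag{14}$$

**Proof:** Put $\beta=e^{-a/c}$ and $\gamma=e^{-b/c}$. The left side of (13) equals $2/\theta$, so $c\theta\ge\kappa(\eta)$. Since $c\eta\le1$, we also have $\rho\le\theta\le1-\beta$.

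First suppose that $k$ and the length $\ell$ of $S$ are at most $N$, and run PRIOR-PLAYOUT. Let $\Phi_t$ be the value of $\mathbb EF$ after $t$ trials. By (12), $\Phi_0=\mathbb EY(0,0)=1$. Averaging Lemma 8 over the itinerary and the rounding gives
$$\Phi_t\le\Phi_{t-1}(1-\theta y_t),\qquad y_t=p_t\cdot x_t'.$$
For $\eta>0$, the mix loss of trial $t$ is
$$-\frac1\eta\ln(1-\rho y_t)\le-\frac{\rho}{\eta\theta}\ln(1-\theta y_t)\le-c\ln(1-\theta y_t),$$
where the first step uses convexity and $\rho\le\theta$. For $\eta=0$ the loss $y_t$ obeys the same final bound, because $c\theta\ge1$. Hence $L^\eta(S,A)\le-c\ln\Phi_\ell$.

Each rounded loss $\tilde x$ satisfies $\mathbb E\beta^{\tilde x}\ge\beta^x$. For $\eta=0$ this is Jensen's inequality. For $\eta>0$ it follows from Jensen's inequality, $\mathbb Ee^{-\eta\tilde x}=e^{-\eta x}$, and $\beta\le e^{-\eta}$.

Restrict the expectation defining $\Phi_\ell$ to itineraries that begin with $\mathbf e$, and keep only the term $j=k$. Using (12), and then the boundaries that are optimal for $S$, we get
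$$\Phi_\ell\ge\pi(\mathbf e)\,\gamma^k\,\mathbb E\beta^{L(\tilde S,\mathbf e)}\ge\pi(\mathbf e)\,\gamma^k\beta^{L(S,\mathbf e)}.$$
This proves (14) for $k,\ell\le N$.

The set of all algorithms is a product of simplices, and so is compact. Each instance of (14) defines a closed subset, and we have shown that finitely many of these always intersect. So one algorithm satisfies them all. ∎

Taking $c=1/\eta$ gives a bound for the square loss and other bounded realizable losses.

**COROLLARY 2** *Let a loss function with range $[0,1]$ be $(c_0,\eta)$-realizable, and suppose that*
$$\frac{(1-\beta)(1-\gamma)}{1-\beta\gamma}\ge1-e^{-\eta}.$$
*For every prior, some algorithm has total loss at most $c_0\bigl(L(S,\mathbf e)\ln\frac1\beta+k\ln\frac1\gamma+\ln\frac1{\pi(\mathbf e)}\bigr)$ for all $S$ and $\mathbf e$.*

Vovk's bound for Variable-share (see Herbster & Warmuth, 1998, Note 4) has this form with $(1-\beta)(1-\gamma)=1-e^{-\eta}$. For the dot loss, the extra denominator lets $\gamma$ stay fixed while $a$ tends to one. This removes the term $\ln(L/k)$ for every prior.

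For the dot loss and a Markov prior with positive initial and off-diagonal transition probabilities, the bound can also be approached efficiently. Put $d(i,j)=(b+c\ln(1/\pi(j\mid i)))/a$ for $i\neq j$. Theorems 4 and 2(b) give $1/v\le a$. Theorem 2(c) then attains (14) up to a factor $1/(1-a\epsilon)$ and an additive constant.

## 9. Lower Bounds

### 9.1. Priors

**THEOREM 5** *Let $\eta\ge0$ and $a,b,c>0$ violate (13). Then there is a Markov prior on finitely many experts for which no algorithm satisfies (14), even with an additive constant.*

**Proof:** Define $\beta,\gamma,\theta$ as before and put $\alpha=\kappa(\eta)/c$, so that $\alpha>\theta$. Suppose that (14) is attainable up to a constant for every Markov prior. We derive a moment bound on $G$ that contradicts (11).

Take $r$ disjoint chains of $m\ge2$ experts each. The prior picks a uniformly random chain, runs through it in order, and repeats. Consider the budget that allows any one chain, with loss at most $l-1$. By the proof of Corollary 1, its time $\tau$ is the maximum of $r$ independent copies of $G=G(m,l)$.

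Play the adversary of Theorem 1 for $j$ consecutive blocks. The dot loss is at least $j(\mathbb E\tau-1)$. Some itinerary of prior probability $r^{-j}$ has at most $jm$ shifts and loss at most $jl$. On binary sequences, $L^\eta\ge\kappa(\eta)L^0$. Letting $j\to\infty$ in the assumed bound gives
$$\alpha(\mathbb E\tau-1)\le\ln(r\beta^{-l}\gamma^{-m}).$$

Choose $\theta'$ with $\theta<\theta'<\min(\alpha,1)$, and choose $u>0$ with $\alpha':=\alpha(1-e^{-u})>\theta'$. Given $t>0$, take $r=\lceil u/\mathbb P(G>t)\rceil$. Then $\mathbb E\tau\ge(1-e^{-u})t$, and so
$$\mathbb P(G>t)\le(u+1)e^\alpha\beta^{-l}\gamma^{-m}e^{-\alpha't}.$$
Integrating, we find a constant $K$, independent of $m$ and $l$, with
$$\mathbb Ee^{\theta'G(m,l)}\le K\gamma^{-m}\beta^{-l}. \tag{15}$$
After enlarging $K$, monotonicity extends this to $m=1$.

By continuity there is $y\in(0,1)$ with $\theta(y\beta,y\gamma)=\theta'$. Apply (11) to the parameters $y\beta$ and $y\gamma$. It gives
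$$\mathbb Ee^{\theta'\hat G(N,N)}=(y^2\beta\gamma)^{-N}.$$
A path to $(N,N)$ takes $i\in\{1,\dots,N\}$ steps along one axis and then enters the interior. By (15) and independence, the best path with $i$ steps on the first axis contributes at most
$$(y\gamma)^{-i}K\gamma^{-(N-i+1)}\beta^{-N}\le(K/\gamma)(y\beta\gamma)^{-N}.$$
The second axis is symmetric. Summing over the $2N$ cases gives $y^{-N}\le KN(1/\beta+1/\gamma)$, which fails for large $N$. ∎

### 9.2. Unrestricted shifts

We construct a partition of large gain, choosing each boundary from a window of candidates. Let $N=\lceil\sqrt{\ln n}\,\rceil$ and $T=(\ln n)/\mu$, so that $T=\Theta(N^2)$. By (7) we can fix an absolute constant $K\ge16$ with $\sum_{j\ge1}e^{jK\psi(1/2)}\le\frac14$. The windows are
$$I_g=\{gT+jK:\ 0\le j<N\},\qquad g=0,1,\dots$$
For large $n$ we have $T\ge4NK$.

**LEMMA 9** *Let $s\in I_0$, $t\in I_1$ and $|y-\ln n|\le3\ln N$. With probability at least $e^{-y}/(CN)$, the following all hold: $s$ is the strict minimizer of $X$ on $I_0$, $t$ is its strict maximizer on $I_1$, and $X(t)-X(s)>y$.*

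**Proof:** The increments before $s$, between $s$ and $t$, and after $t$ are independent. We have $\mathbb P(X(jK)\ge0)\le e^{jK\psi(1/2)}$. So the requirements before $s$ hold with probability at least $\frac34$, and so do those after $t$.

Translate $[s,t]$ to $[0,u]$, where $u=T+O(N)$, and put $d\tilde{\mathbb P}=e^{X(u)}d\mathbb P$. This change of measure multiplies the clock rate by $e^{-\eta}$. Under $\tilde{\mathbb P}$, the process has mean $\mu$ and variance $e^{-\eta}$ per unit time, and $\tilde{\mathbb P}(X(jK)\le0)\le e^{jK\psi(1/2)}$. Together with Chebyshev's inequality, this shows that the event
$$X(jK)>0\ \text{ for }1\le j\le N,\qquad X(NK)\le NK$$
has $\tilde{\mathbb P}$-probability at least $\frac12$. The same is true, independently, with $X(u)-X(u-jK)$ in place of $X(jK)$.

Condition on two end pieces satisfying these events. The event $X(u)\in(y,y+1]$ then requires the increment over $[NK,u-NK]$ to lie in a unit interval within $O(N)$ of its mean. This increment is a constant minus $\eta$ times a Poisson variable of mean $\Theta(N^2/\eta^2)$. The interval covers at least $1/(2\eta)$ values of that variable, all within $O(1)$ standard deviations of the mean. By Stirling's formula, each has probability at least $\eta/(CN)$.

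The three events on $[0,u]$ thus have joint $\tilde{\mathbb P}$-probability at least $1/(CN)$. On their intersection, $d\mathbb P/d\tilde{\mathbb P}\ge e^{-y-1}$. ∎

**LEMMA 10** *Let $(w_s)$ be a probability vector on $I_0$, let $n'=\lfloor n/2\rfloor$, and let*
$$W=\sum_{t\in I_1}\ \max_{i\le n',\ s\in I_0}w_se^{X_i(t)-X_i(s)} .$$
*Then $\mathbb E\ln W\ge\Lambda_n-C$.*

**Proof:** Define $\zeta_i(t)=(N/n)\max_sw_se^{X_i(t)-X_i(s)}$ if $t$ is the strict maximizer of $X_i$ on $I_1$, and $\zeta_i(t)=0$ otherwise.

Let $1\le r<\sqrt N$. For each $s$ with $w_s\ge1/(2N)$, apply Lemma 9 with $y=\ln(nr/(Nw_s))$. The resulting events are disjoint, and these $s$ carry at least half the weight. Therefore
$$\mathbb P(\zeta_i(t)>r)\ge\frac1{Cnr}.$$
Put $\phi_t=\min\{\sqrt N,\max_i\zeta_i(t)\}$. Independence of the experts gives $\mathbb P(\phi_t>r)\ge1/(Cr)$. Integrating over $r$,
$$\bar\phi:=\sum_t\mathbb E\phi_t\ge\frac{N\ln N}C .$$

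For $t\ne t'$ and $r,r'\in[0,\sqrt N)$, the events $\zeta_i(t)>r$ and $\zeta_i(t')>r'$ are disjoint. If their probabilities are $\alpha$ and $\alpha'$, then
$$\mathbb P(\phi_t\le r,\ \phi_{t'}\le r')=(1-\alpha-\alpha')^{n'}\le\mathbb P(\phi_t\le r)\,\mathbb P(\phi_{t'}\le r').$$
Integrating over $r$ and $r'$ gives $\operatorname{Cov}(\phi_t,\phi_{t'})\le0$. So the variance of $\sum_t\phi_t$ is at most $\sqrt N\,\bar\phi$. By Chebyshev's inequality, outside an event $\mathcal E$ of probability at most $4\sqrt N/\bar\phi\le N^{-1/2}$,
$$W\ge\frac nN\sum_t\phi_t\ge\frac{n\bar\phi}{2N}\ge\frac{n\ln N}C .$$

To control $\mathcal E$, fix $s$ with $w_s\ge1/N$ and let $\chi=\max_i(X_i(s+T)-X_i(s))$. Then $\ln W\ge\chi-\ln N$. By Lemma 9,
$$\mathbb P(\chi\le\ln n-3\ln N)\le\bigl(1-N^2/(Cn)\bigr)^{n'}\le e^{-N^2/C}.$$
Also $\chi\ge X_1(s+T)-X_1(s)$, and this increment has $L^2$ norm $O(N^2)$. The Cauchy–Schwarz inequality now gives
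$$\mathbb E[\ln(n/W);\,\mathcal E]\le4N^{-1/2}\ln N+CN^2e^{-N^2/C}\le C.$$
For large $n$ we conclude that
$$\mathbb E\ln(W/n)\ge(1-N^{-1/2})\ln\frac{\ln N}C-C\ge\ln\ln\ln n-C. \qquad ∎$$

Write $\Lambda^-=\Lambda_n-C$ for the bound of Lemma 10.

**LEMMA 11** *For fixed $n$ and $\eta$, let $h_k=((k+1)T+NK)/\eta^2$. As $k\to\infty$,*
$$\eta\,\mathbb EL_k(R_{h_k})\le\rho h_k-(k+1)\Lambda^-+O(1).$$

**Proof:** Take two disjoint sets of $n'$ experts and use them in alternate steps. Let $w_0$ be the unit mass at time $0\in I_0$. For $t\in I_{g+1}$ define
$$w_{g+1}(t)=\max_{i,\ s\in I_g}w_g(s)\,e^{X_i(t)-X_i(s)},$$
where $i$ ranges over the set used in step $g$.

Step $g$ reads only the increments of that set on $[gT,(g+1)T+NK]$. These are independent of everything read in earlier steps. Applying Lemma 10 conditionally at each step gives
$$\mathbb E\ln\sum_tw_{k+1}(t)\ge(k+1)\Lambda^-.$$
Each $\ln w_{k+1}(t)$ is the gain of a partition of $[0,t]$ into $k+1$ segments. Passing from the sum to its largest term loses at most $\ln N$. Extending the last segment to time $\eta^2h_k$ loses at most $\eta$ times the number of rings of all clocks in the last window. This loss has mean $nNK/\eta$. Now use (8). ∎

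**THEOREM 6** *Suppose that an algorithm satisfies*
$$L(S,A)\le\frac{\eta L_k(S)+(k+1)\Lambda}{1-e^{-\eta}}+O(1)$$
*for all binary $S$ and all $k$. Then $\Lambda\ge\ln n+\ln\ln\ln n-C$.*

**Proof:** Take expectations with $S=R_{h_k}$. By (3) and Lemma 11,
$$h_k\le h_k+(k+1)(\Lambda-\Lambda^-)/\rho+O(1).$$
Let $k\to\infty$. ∎

Knowing $k$ and $L$ in advance does not remove the extra term. Let $V(n,k,L)$ be the minimax loss over binary sequences with $L_k(S)\le L$.

**COROLLARY 3** *Fix a large $n$ and a ratio $r\ge\ln^3n$. For all sufficiently large $k$, with $L=\lfloor rk\rfloor$,*
$$V(n,k,L)=L+\sqrt{2kL\,\bigl(\ln n+\ln\ln\ln n+O(1)\bigr)},$$
*where the $O(1)$ term is bounded by an absolute constant.*

**Proof:** Put $Q=(k+1)(\Lambda_n+C)$ and use Theorem 3 with $\eta=\ln(1+\sqrt{2Q/L})\le1$. For this tuning, $(\eta L+Q)/\rho\le L+\sqrt{2LQ}+Q$ (Freund & Schapire, 1997, Lemma 4). Since $r\ge\ln^3n$, the last term $Q$ is absorbed by the $O(1)$.

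For the lower bound, consider $y(\eta)=(\rho T/\eta^2-\Lambda^-)/\eta$. It is continuous on $(0,1]$, is at most $6\ln n$ at $\eta=1$, and tends to infinity as $\eta\to0$. So we may choose $\eta$ with $y=y(\eta)$ below $r$ and arbitrarily close to it.

By Lemma 11, $\mathbb EL_k(R_{h_k})\le ky+O(1)$. The Poincaré inequality for Poisson processes (Last & Penrose, 2017, Chapter 18) bounds a variance by the integrated mean squared effect of adding one point. One extra ring changes $L_k$ by at most one, so the variance is at most $nh_k=O(k)$. Thus $R_{h_k}$ is admissible with probability tending to one. Theorem 1 gives
$$\liminf_{k\to\infty}\frac{V(n,k,L)}k\ge\frac T{\eta^2}=\frac{\eta y+\Lambda^-}{\rho}\ge y+\frac{\eta y}2+\frac{\Lambda^-}\eta\ge y+\sqrt{2y\Lambda^-}.$$
Let $y$ increase to $r$. ∎

If the boundaries are announced, restarting (1) gives the upper bound of Corollary 3 without the term $\ln\ln\ln n$.

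## 10. Conclusion

For the dot loss, length-independent tracking reduces exactly to percolation on independent Poisson clocks. The reduction gives optimal algorithms for arbitrary budgets and shift costs. Through it we found the price of a shift up to an additive constant, and the exact region of attainable bounds for general priors.

The results have limits. The exact value in Theorem 1 is proved only for binary losses. Our lower bounds concern the dot loss and the mix loss. So Corollary 2 is optimal among bounds obtained through the realizability inequality, but a particular loss such as the square loss may admit better ones. For $\eta>0$ we have not given an efficient algorithm attaining Theorem 4. Finally, we do not know whether the term $\ln\ln\ln n$ is also the right one when the number of trials is bounded in place of the loss.
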